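\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sn}[1]{|#1|_\circ}
\newcommand{\nn}{\mathsf n}
\DeclareMathOperator{\tr}{tr}

\title{The Privacy Threshold of Gradient Descent\\ on Perturbed Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective perturbation is private when the perturbed problem is solved exactly. Watkins and Arora showed that, for generalized linear models, the $N$-th gradient-descent iterate is also private once $N$ exceeds a count that grows with the sample size and the dimension. We determine, up to universal constants, which iteration counts are private for large samples. The answer depends on one explicit number $\Theta_N$, which involves neither the sample size $n$ nor the dimension. If $\Theta_N$ is small, noise of order $1/n$ suffices, and we give an explicit privacy profile. If $\Theta_N$ is large, noise of order one is necessary for some loss. For ill-conditioned problems, privacy therefore holds in the first iterations, is lost, and then returns. At the standard step size it returns after $\kappa\log(ML_\ell/\mu^2)\pm O(\kappa)$ iterations, to first order in $1/\kappa$. Here $\kappa$ is the condition number, $\mu$ is the regularization, and $L_\ell$ and $M$ are the Lipschitz constants of the loss and its Hessian. We also show that no fixed multiple of $\kappa$ iterations suffices for logistic regression.
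\end{abstract}

\section{Introduction}\label{sec:intro}

Objective perturbation makes empirical risk minimization private by tilting the objective with a random linear function \citep{cms,kst}. For generalized linear models (GLMs) with $n$ samples, a Gaussian tilt of scale $O(1/n)$ per coordinate suffices in every dimension \citep{rkw}. The proof recovers the tilt from the optimality condition, so it covers only the exact minimizer. Implementations usually protect the optimization error with a second, independent noise \citep{amp,bftt}.

\citet{wa} recently removed the second noise for gradient descent. They draw $z\sim\mathcal N(0,\sigma^2I_d)$, iterate
\begin{equation}\label{eq:gd}
 w_0=0,\qquad w_{k+1}=w_k-\eta\bigl(\nabla F_S(w_k)+z\bigr),
\end{equation}
and prove that $w_N$ has nearly the privacy of the exact minimizer when $N$ is large. At the standard step size their condition requires $N\ge2\kappa\log\bigl(n\sqrt{\min\{d,n+1\}}\bigr)$. Their work leaves open whether this growth is necessary, and whether any lower limit on $N$ is needed at all. Indeed, $w_1$ is just a Gaussian mechanism.

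For which $N$ is the iterate $w_N$ private? Let $L_\ell$, $\beta$ and $M$ bound the first three derivatives of a sample's loss, let $\mu$ be the regularization coefficient, and set
\begin{equation}\label{eq:Theta}
 \rho:=1-\eta\mu,\qquad B_N:=\frac{1-\rho^N}{\mu},\qquad
 \Theta_N:=\min\bigl\{\beta B_N,\ ML_\ell B_N^2\rho^{N-1}\bigr\}.
\end{equation}
The number $B_N$ is the length of time over which the iteration remembers its past. The two entries of $\Theta_N$ measure how large the curvature of the loss can be on that time scale, and how much it can still vary. We show that $\Theta_N$ decides the question up to universal constants.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A certificate whose iteration count does not grow with $n$ or $d$} (Theorem~\ref{thm:dp}). We bound the privacy profile under a condition that, for small noise, follows from $\Theta_N\le1/64$. The dimension appears nowhere in the statement. The finite-iteration errors carry the factor $1/n$ and decay at rate $\rho^N$ up to polynomial factors. For $n\ge100$, every count admitted by the main theorem of \citet{wa} is admitted here.
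\item \textbf{A matching converse} (Theorem~\ref{thm:lower}). If $\Theta_N$ exceeds a universal constant, there is a three-dimensional GLM whose iterate reveals a private real number exactly, unless the noise is of order one. This locates the iteration threshold, including its leading constant, within an additive $O(1/(\eta\mu))$ (Corollary~\ref{cor:threshold}). It also shows that for ill-conditioned problems no large finite $N$ gives R\'enyi differential privacy for all losses.
\item \textbf{Failure for logistic regression} (Theorem~\ref{thm:logistic}). For each $T>0$ and all large $\kappa$, stopping after $\lceil T\kappa\rceil$ steps loses all privacy as $n\to\infty$ whenever $\sigma=o(n^{-1/2})$.
\end{itemize}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:results} gives the results and outlines their proofs, and Section~\ref{sec:discussion} discusses their cost and scope. The appendices contain the full proofs.

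\section{Related work}\label{sec:related}

Our results draw on work about objective perturbation, about derivatives of iterative solvers, and about time-dependent linear systems.

\paragraph{Objective perturbation.}
The mechanism was analyzed by \citet{cms} and, with Gaussian noise, by \citet{kst}. \citet{rkw} bounded its privacy loss for GLMs by a folded Gaussian, and \citet{dtz} extended that analysis to arbitrarily weak regularization. Inexact solutions with added output noise are treated by \citet{amp,bftt,rkw} and, for quadratic perturbations, by \citet{cc}.

The closest work is \citet{wa}. We use three of their ideas: freezing the Hessian at the released point, comparing two determinants through the samples the datasets share, and integrating an average of two folded Gaussians. They bound the finite-iteration error under each dataset separately. Those errors do not shrink with $n$, so extra iterations must bring them down to the scale of the noise. We estimate the difference between the two errors.

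\paragraph{Differentiating through gradient descent.}
The Jacobian of gradient descent with respect to a parameter converges at rate $N\rho^{N-1}$ \citep{apm}, and its error can grow before it decays \citep{sbgp,mko}. These are bounds on absolute error. Our positive result needs a relative error bound that loses no condition-number factor, and our negative results need an exactly singular Jacobian.

\paragraph{Tools from other areas.}
Proposition~\ref{prop:inv} pairs the smoothing of a frozen operator with regularity in time. This is a classical device for non-autonomous parabolic equations; see \citet{at}. Building a change of variables as the flow of a vector field is the homotopy method of \citet{moser}. Lemma~\ref{lem:product} is the standard potential argument for the Widrow--Hoff rule \citep{clw}.

\section{Setup}\label{sec:setup}

\subsection{Notation and assumptions}

The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_*$ is the nuclear norm. A dataset $S=((x_i,y_i))_{i\le n}$ with $x_i\in\R^d$ defines
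\[
 F_S(w)=f_S(w)+\frac\mu2\|w\|^2,\qquad f_S(w)=\frac1n\sum_{i=1}^n\ell(\ip{x_i}{w},y_i),\qquad\mu>0.
\]
Labels range over an arbitrary set, and $\ell$ is $C^2$ in its first argument. Neighboring datasets differ by the replacement of one sample. Our assumptions are those of \citet{wa}, with all constants positive.

\begin{assumption}[Bounded features]\label{a1} Every feature vector has norm at most $\zeta$.\end{assumption}
\begin{assumption}[Bounded loss derivatives]\label{a2} $|\ell'|\le L_1$ and $0\le\ell''\le L_2$.\end{assumption}
\begin{assumption}[Lipschitz second derivative]\label{a3} Each $\ell''(\cdot,y)$ is $L_3$-Lipschitz.\end{assumption}

We call such a loss \emph{admissible} and write
\[
 L_\ell:=L_1\zeta,\quad\beta:=L_2\zeta^2,\quad M:=L_3\zeta^3,\quad G:=2L_\ell/n,\quad L:=\mu+\beta,\quad\kappa:=L/\mu.
\]
If $\ell''(\cdot,y)$ takes the value $c$, then $2L_1\ge\int\ell''\ge c^2/L_3$. By lowering $L_2$ if necessary, we may and do assume
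\begin{equation}\label{eq:landau}
 \beta^2\le2ML_\ell.
\end{equation}
In the proofs we rescale the features and the loss so that $\zeta=1$.

\subsection{The mechanism}

Let $0<\eta\le1/L$, so that $\eta\beta\le\rho<1$. Fix $N\ge1$ and abbreviate
\[
 B_k:=\eta\sum_{i<k}\rho^i,\qquad B:=B_N,\qquad b:=\beta B.
\]
Write $\cM_S(z):=w_N$ for the output of \eqref{eq:gd}. The mechanism releases $\cM_S(Z)$ with $Z\sim\mathcal N(0,\sigma^2I_d)$. Its privacy profile is
\[
 \delta_{\cM}(\epsilon):=\sup\bigl(\Pr[\cM_S(Z)\in O]-e^\epsilon\Pr[\cM_{S'}(Z)\in O]\bigr),
\]
with the supremum over neighbors $S,S'$ and Borel sets $O$. It is $(\epsilon,\delta)$-differentially private if $\delta_\cM(\epsilon)\le\delta$.

Put $A_k:=I-\eta\nabla^2F_S(w_k)$ and $X_k:=-\partial w_k/\partial z$. Then $(\rho-\eta\beta)I\preceq A_k\preceq\rho I$, and
\begin{equation}\label{eq:jac}
 X_0=0,\quad X_{k+1}=A_kX_k+\eta I,\qquad X_N=\eta\sum_{j<N}T_j,\quad T_j:=A_{N-1}\cdots A_{N-j},
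\end{equation}
where $T_0=I$. In particular $\|X_k\|\le B_k$.

\section{Main results}\label{sec:results}

We begin with the certificate and the matrix estimate behind it. The converse follows, and the two are then combined to locate the threshold.

\subsection{Privacy}

For a standard Gaussian $W$, let $\mathcal Q_1(t):=\int_t^\infty\Pr(W>s)\,ds$.

\begin{theorem}[Privacy of the iterate]\label{thm:dp}
Suppose Assumptions~\ref{a1}--\ref{a3} hold and $n\ge8$. For $\sigma>0$ and $u\ge0$, set
\begin{gather*}
 \nu:=\sqrt{\eta\beta N/\rho},\qquad\bar r:=(1+\nu)(2+u)\sigma,\qquad V:=2(L_\ell+\bar r),\\
 \theta:=MVB^2\rho^{N-1},\qquad\gamma:=\frac{2V}{n}\,\eta\beta N\rho^{N-1},\qquad\Lambda:=1+\eta\mu N+\log(1+\eta\beta N).
\end{gather*}
Assume that
\begin{equation}\label{eq:cond}
 b\le\tfrac13\qquad\text{or}\qquad\theta\le\tfrac1{16}.
\end{equation}
Define $\tau_0:=\min\{b/n,\ \log(1+\beta/(n\mu))\}$ and
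\begin{equation}\label{eq:eps0}
 \epsilon_0:=\frac{(G+4\gamma)^2}{2\sigma^2}+\frac{5\bar r\gamma}{\sigma^2}+\tau_0+\frac{64(1+b)\,\theta\Lambda^2}{n}.
\end{equation}
Then, in every dimension $d$ and for every $\epsilon\ge\epsilon_0$,
\begin{equation}\label{eq:profile}
 \delta_\cM(\epsilon)\le e^{-u^2/2}+\frac{2G}{\sigma}\,\mathcal Q_1\Bigl(\frac\sigma G(\epsilon-\epsilon_0)\Bigr).
\end{equation}
\end{theorem}

When $\bar r\le L_\ell$, as is the case for $\sigma=O(1/n)$ and large $n$, condition \eqref{eq:cond} follows from $\Theta_N\le1/64$.

\begin{remark}[Comparison with the earlier certificate]\label{rem:compare}
Theorem~4.1 of \citet{wa} proves \eqref{eq:profile} with an $\epsilon_0$ that has the same limit as ours when $N\to\infty$, and with corrections of order $N\rho^{N/2}$. It assumes
\begin{equation}\label{eq:old}
 N\ge\frac2{\eta\mu}\log\max\Bigl\{\frac{2\mu\bar Rr'}{G\sigma},\ \frac{8LM\bar R}{e\rho\mu^2\min\{1,MG/L\}},\ 4\Bigr\},
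\end{equation}
where $r'=\sigma(\sqrt{d_\star}+u)+2LG/\mu$, $\bar R=(r'+L_\ell)/\mu$ and $d_\star=\min\{d,n+1\}$. The first entry of the maximum is at least $n\sqrt{d_\star}$. For $n\ge100$, \eqref{eq:old} implies \eqref{eq:cond} (Appendix~\ref{app:cor}).
\end{remark}

\begin{proof}[Proof sketch of Theorem~\ref{thm:dp}]
We deform $f_S$ linearly into $f_{S'}$ and move $z$ so that the output stays fixed. With $g=\nabla f_{S'}-\nabla f_S$, the required velocity is
\[
 \dot z=-\eta\sum_{j<N}X_N^{-1}T_j\,g(w_{N-1-j}).
\]
The matrices $\eta X_N^{-1}T_j$ sum to $I$. Thus $\dot z$ equals $-g(w_N)$, the velocity for the exact minimizer, up to the variation of $g$ along the trajectory. That variation carries the factor $1/n$, as does the derivative of $\log|\det X_N|$. Flows are injective, so we need only pointwise invertibility of $X_N$. To remove the dimension, we measure $z$ through its inner products with the features and never through its norm.
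\end{proof}

\begin{example}\label{ex}
The logistic example of \citet{wa} has $n=10^6$, $d=10^4$, $\mu=10^{-2}$, $L_\ell=1$, $\beta=1/4$, $M=1/(6\sqrt3)$, $\eta=1/L$, $\sigma=5G$ and $u=6$. At $N=390$ we get $\theta<4.6\times10^{-4}$, $\epsilon_0<0.05$ and $\delta_\cM(1)<10^{-7}$. The counts that certify $(1,10^{-7})$-privacy compare as follows.
\begin{center}\small
\begin{tabular}{lrl}\toprule
Certificate&Iterations&Dimension\\\midrule
\citet{wa}, main theorem&1319&$10^4$\\
\citet{wa}, refined evaluation&519&$10^4$\\
Theorem~\ref{thm:dp}&390&any\\\bottomrule
\end{tabular}
\end{center}
\end{example}

\subsection{The Jacobian is invertible}

Let $A:=A_N$. Replacing every $A_k$ by $A$ in \eqref{eq:jac} gives the frozen Jacobians $P_k:=\eta\sum_{i<k}A^i$, and we write $P:=P_N\succeq\eta I$. For $0\le j<N$, set
\[
 D_j:=V\rho^{N-1-j}B_{j+1},\qquad\omega_j:=\rho^j\min\Bigl\{\frac1{B_{j+1}},\ \frac{1+b}{B}\Bigr\}.
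\]
The number $D_j$ will bound the distance from $w_{N-1-j}$ to $w_N$, as seen by the features.

\begin{proposition}[Relative Jacobian error]\label{prop:inv}
Let $A_0,\dots,A_N$ be symmetric matrices with spectra in $[\rho-\eta\beta,\rho]$, such that $\|A_{N-1-j}-A\|\le\eta MD_j$ for $j<N$. Then, for all $j<N$,
\begin{equation}\label{eq:smooth}
 \|P^{-1}A^j\|\le\omega_j,\qquad\|P^{-1}(T_j-A^j)\|\le\theta/B.
\end{equation}
Under \eqref{eq:cond}, the matrix $E:=P^{-1}X_N-I$ has norm at most $1/2$, and $\|X_N^{-1}T_j\|\le4\omega_j$.
\end{proposition}

\begin{proof}[Proof sketch]
The matrix $P^{-1}$ is large in directions of high curvature, and those are the directions that $A^j$ damps. So $\|P^{-1}A^j\|$ is large only for small $j$, where the Hessian is close to its final value. The two effects cancel:
\begin{equation}\label{eq:cancel}
 \omega_jD_j\le V\rho^{N-1}.
\end{equation}
We apply this to the last $O(1/(\eta\mu))$ steps. Earlier steps are controlled by contraction alone.
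\end{proof}

\subsection{Failure of privacy}

Let $C_\star:=10^{16}$. We have not tried to optimize this constant.

\begin{theorem}[Converse]\label{thm:lower}
Let $\mu,\eta,N,L_\ell,\beta,M$ be as in Section~\ref{sec:setup}, with $b\ge C_\star$. Set
\[
 \Gamma:=\max\Bigl\{L_\ell,\frac{C_\star}{MB^2\rho^{N-1}}\Bigr\},\qquad z_0:=\Bigl(\frac{L_\ell-\Gamma}{14},0,0\Bigr),\qquad\sigma_0:=\frac{\eta\Gamma\rho^{N-1}}{1008\,B}.
\]
There is an admissible loss such that, for $d=3$ and all $n\ge8$, $\sigma>0$ and $\epsilon\ge0$,
\[
 \delta_\cM(\epsilon)\ge\Pr(\|Z-z_0\|\le\sigma_0).
\]
In particular, if $\Theta_N\ge C_\star$, then $z_0=0$ and $\delta_\cM(\epsilon)\ge1-3\sigma^2/\sigma_0^2$ for every $\epsilon$.
\end{theorem}

The radius $\sigma_0$ does not depend on $n$. The first bound also applies beyond the threshold, where it gives $\inf_\epsilon\delta_\cM(\epsilon)>0$. Some additive term like $e^{-u^2/2}$ is therefore unavoidable in \eqref{eq:profile}. No R\'enyi guarantee of order greater than one can hold for all admissible losses when $b\ge C_\star$, although the exact minimizer has such guarantees \citep{rkw,dtz}.

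\begin{proof}[Proof sketch]
Projecting successively onto three lines in the plane, spaced $60^\circ$ apart, gives a matrix with eigenvalue $-1/8$. Three short bursts of curvature imitate these projections, and with suitable strength they make $X_N$ singular. A third coordinate serves as a clock that triggers the bursts. We make the loss quadratic near each iterate, so that one linear functional of $w_N$ is locally independent of $z$. A sample that becomes active only in the last step then moves this functional by an amount that the noise does not mask.
\end{proof}

The same obstruction occurs for the most common GLM.

\begin{theorem}[Logistic regression]\label{thm:logistic}
Let $\ell(t,y)=\log(1+e^{-yt})$, $\zeta=1$, $\beta=1/4$, $d=4$ and $\eta=1/L$. For each $T>0$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ is fixed, $N=\lceil T\kappa\rceil$ and $\sigma=o(n^{-1/2})$, then $\delta_\cM(\epsilon)\to1$ as $n\to\infty$, for every fixed $\epsilon$.
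\end{theorem}

\subsection{The iteration threshold}

\begin{corollary}[Noise required for privacy]\label{cor:noise}
Fix $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\mu,\eta,N,L_\ell,\beta,M$.
\begin{enumerate}
\item If $\Theta_N\le1/64$, then for all large $n$, uniformly in $d$ and the admissible loss, the scale $\sigma=CG\sqrt{\log(2/\delta)}/\epsilon$ gives $(\epsilon,\delta)$-privacy. Here $C$ is a universal constant.
\item If $\Theta_N\ge C_\star$, then for some admissible loss, $(\epsilon,\delta)$-privacy requires $\sigma\ge\sigma_0/\sqrt6$ for every $n\ge8$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Location of the threshold]\label{cor:threshold}
Let $N_\star:=\log(ML_\ell/\mu^2)/\log(1/\rho)$. The first case of Corollary~\ref{cor:noise} holds if
\[
 N\le\frac1{64\,\eta\beta}\qquad\text{or}\qquad N\ge N_\star+\frac6{\eta\mu}.
\]
If $\beta/\mu\ge2C_\star$, the second case holds whenever
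\[
 \frac{2C_\star}{\eta\beta}\le N\le N_\star-\frac{39}{\eta\mu}.
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{Computational cost}

The mechanism is unchanged, so the utility bounds of \citet{wa}, which hold for every $N$, still apply. For fixed problem constants, the number of passes needed for privacy is now bounded as $n,d\to\infty$. When $\mu\asymp n^{-1/2}$, $\sigma\asymp G$ and $\eta=1/L$, the second entry of \eqref{eq:old} is at least of order $n^{5/2}$ and requires $(5-o(1))\kappa\log n$ passes. In the same regime, $(1+o(1))\kappa\log n$ passes satisfy \eqref{eq:cond} and make the corrections in \eqref{eq:eps0} vanish.

\subsection{Scope of the lower bounds}

The threshold is sharp for guarantees that cover all admissible losses and all large $n$. A particular loss may become private earlier, and Theorem~\ref{thm:logistic} does not locate the threshold for logistic regression. If $n$ is so small that the usual noise scale exceeds $\sigma_0$, Theorem~\ref{thm:lower} does not exclude a useful guarantee. The gap between the constants $1/64$ and $C_\star$ is large, but it enters the upper end of the failure interval only through a logarithm.

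\appendix

\section{The Jacobian is invertible}\label{app:inv}

\subsection{Scalar estimates}

\begin{lemma}\label{lem:scalar}
For $k\ge1$ and $0\le j<N$:
\begin{enumerate}
\item[(a)] $\eta k\rho^{(k-1)/2}\le B_k$ and $1/B_k\le\mu+1/(\eta k)$.
\item[(b)] $b/\rho\le1+b$.
\item[(c)] $\omega_j\ge\rho^j/B$ and $\eta N/B\le\eta\sum_{i<N}\omega_i\rho^{-i}\le\Lambda$.
\item[(d)] Under \eqref{eq:cond}, $\eta\beta N\rho^{N-1}\le b\rho^{(N-1)/2}\le1/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is the AM--GM inequality. The second follows from $1/B_k=\mu+\rho^k/B_k$ and $B_k\ge\eta k\rho^k$.

(b) Multiply $B\le B_{N+1}=\eta+\rho B$ by $\beta/\rho$ and use $\eta\beta\le\rho$.

(c) Since $B_{j+1}\le B$, we have $\omega_j\ge\rho^j/B$, which also gives the lower bound on the sum. Put $a=\eta\beta+1/N$. By (a), $\eta\omega_i\rho^{-i}\le\eta\mu+\min\{1/(i+1),a\}$. The sum is therefore at most $\eta\mu N+\int_0^N\min\{1/x,a\}\,dx=\Lambda$.

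(d) The first inequality is (a). By \eqref{eq:landau} and $V\ge2L_\ell$ we have $b^2\rho^{N-1}\le\theta$, so $b\rho^{(N-1)/2}\le\min\{b,\sqrt\theta\}\le1/3$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inv}}

\emph{The frozen factors.} Let $a\in[\rho-\eta\beta,\rho]$ be an eigenvalue of $A$, and put $p_k=\eta\sum_{i<k}a^i$. The ratio $a^j/\sum_{i\le j}a^i$ is nondecreasing in $a\ge0$, so $a^j/p_N\le\rho^j/B_{j+1}$. Unrolling $B_{k+1}-p_{k+1}=\rho(B_k-p_k)+(\rho-a)p_k$ gives $B-p_N\le bp_N$. Hence $\|P^{-1}\|\le(1+b)/B$. Together these prove the first bound in \eqref{eq:smooth}.

\emph{The true factors.} We have the telescoping identity
\[
 T_j-A^j=\sum_{i<j}A^i(A_{N-1-i}-A)\,A_{N-2-i}\cdots A_{N-j},
\]
in which the last product has $j-1-i$ factors. By \eqref{eq:cancel},
\[
 \|P^{-1}(T_j-A^j)\|\le\sum_{i<j}\omega_i\,\eta MD_i\,\rho^{j-1-i}\le MV\rho^{N-1}B=\theta/B.
\]
This completes \eqref{eq:smooth}. Note that $E=\eta\sum_{j<N}P^{-1}(T_j-A^j)$ and, once $\|E\|<1$, that $X_N^{-1}T_j=(I+E)^{-1}P^{-1}T_j$. It remains to show that $\|E\|\le1/2$ and $\|P^{-1}T_j\|\le2\omega_j$.

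\emph{The case $b\le1/3$.} The same identity gives $\|T_j-A^j\|\le j\eta\beta\rho^{j-1}$. Since $\eta^2\sum_{j<N}j\rho^{j-1}\le B^2$, we get $\|E\|\le(1+b)b\le4/9$. Also $\|P^{-1}T_j\|\le(1+b)\rho^j/B\le2\omega_j$.

\emph{The case $\theta\le1/16$.} Let $m\ge1$ be the least integer with $\rho^m\le1/9$, and let $m'=\min\{m,N\}$. Lemma~\ref{lem:scalar}(a) gives $\eta m'\le3B$, so the indices $j<m'$ contribute at most $3\theta$ to $\|E\|$. For these indices $\omega_j\ge1/(9B)$, and thus $\|P^{-1}T_j\|\le(1+9\theta)\omega_j\le2\omega_j$.

Now let $m\le j<N$, and write $T_j=T_mT'$ with $\|T'\|\le\rho^{j-m}$. Since $B_m\ge8/(9\mu)\ge8B/9$, we have $\omega_m\le1/(8B)$. From $T_j-A^j=(T_m-A^m)T'+A^m(T'-A^{j-m})$ we obtain
\[
 \|P^{-1}(T_j-A^j)\|\le\rho^{j-m}(\theta+\tfrac14)/B.
\]
These indices contribute at most $\theta+1/4$, so $\|E\|\le4\theta+1/4\le1/2$. Finally,
\[
 \|P^{-1}T_j\|\le\rho^{j-m+1}\Bigl(\omega_{m-1}+\frac\theta B\Bigr)\le\Bigl(\frac98+9\theta\Bigr)\frac{\rho^j}{B}\le2\omega_j.\qed
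\]

\section{GLM structure and the trajectory}\label{app:glm}

Fix neighbors $S,S'$ whose last features are $x_n,x_n'$ and whose other samples agree. For $s\in[0,1]$, put $f_s:=(1-s)f_S+sf_{S'}$ and $g:=\nabla f_{S'}-\nabla f_S$. Let $\cM_s$ be the map \eqref{eq:gd} for the objective $f_s+\frac\mu2\|\cdot\|^2$. Define a seminorm by
\[
 \sn z^2:=\max\Bigl\{\frac1{n-1}\sum_{i<n}\ip{x_i}z^2,\ \ip{x_n}z^2,\ \ip{x_n'}z^2\Bigr\}\le\|z\|^2.
\]
The function $f_s$ is a convex combination of $n+1$ sample losses, and the same combination of the numbers $\ip xz^2$ is at most $\sn z^2$. Each sample has Hessian $\ell''xx^\top$ with $\|xx^\top\|_*\le1$. The triangle and Cauchy--Schwarz inequalities therefore give
\begin{equation}\label{eq:fprop}
 0\preceq\nabla^2f_s\preceq\beta I,\quad\ip z{\nabla^2f_s\,z}\le\beta\sn z^2,\quad\|\nabla^2f_s(w)-\nabla^2f_s(w')\|_*\le M\sn{w-w'}.
\end{equation}
The field $g$ involves only two samples, each with weight $1/n$. Hence $\|g\|\le G$, and
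\begin{equation}\label{eq:gprop}
\begin{aligned}
 \|g(w)-g(w')\|&\le\tfrac{2\beta}n\sn{w-w'},&\quad|\ip z{g(w)-g(w')}|&\le\tfrac{2\beta}n\sn z\sn{w-w'},\\
 \|\nabla g\|_*&\le\tfrac{2\beta}n,&\|\nabla g(w)-\nabla g(w')\|_*&\le\tfrac{2M}n\sn{w-w'}.
\end{aligned}
\end{equation}

The next lemma bounds the effect of the curvature on $z$ without reference to $\|z\|$.

\begin{lemma}[Products of curvature factors]\label{lem:product}
Let $j\le N$, and let $K_1,\dots,K_j$ satisfy $0\preceq K_i\preceq\beta I$ and $\ip z{K_iz}\le\beta\sn z^2$. Then
\[
 \|(\rho I-\eta K_j)\cdots(\rho I-\eta K_1)z-\rho^jz\|\le\rho^j\nu\sn z.
\]
\end{lemma}

\begin{proof}
Put $Y_i=\eta K_i/\rho$, so that $0\preceq Y_i\preceq I$ and $Y_i^2\preceq Y_i$. Let $a_i=(I-Y_i)\cdots(I-Y_1)z-z$. Then $a_0=0$ and $a_i=a_{i-1}-Y_i(z+a_{i-1})$. Expanding the square,
\[
 \|a_i\|^2\le\|a_{i-1}\|^2+\ip{z-a_{i-1}}{Y_i(z+a_{i-1})}\le\|a_{i-1}\|^2+\ip z{Y_iz}.
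\]
Summing gives $\|a_j\|^2\le\nu^2\sn z^2$.
\end{proof}

Let $r:=(2+u)\sigma$, so that $\bar r=(1+\nu)r$. We use the open sets
\[
 \Omega:=\{z:\sn z<r\},\qquad\Omega':=\{z+\Delta:z\in\Omega,\ \|\Delta\|<V/2\}.
\]

\begin{lemma}[Distance to the output]\label{lem:traj}
For every $s\in[0,1]$ and every perturbation in $\Omega'$, the iterates of $\cM_s$ satisfy $\sn{w_{N-1-j}-w_N}\le D_j$ for $j<N$. Consequently Proposition~\ref{prop:inv} applies to them.
\end{lemma}

\begin{proof}
Write the perturbation as $z+\Delta$, and let $v_k=(w_k-w_{k+1})/\eta$. Then $v_0=z+\Delta+\nabla f_s(0)$ and $v_{k+1}=(\rho I-\eta\bar K_k)v_k$, where $\bar K_k$ is the average of $\nabla^2f_s$ over the segment $[w_k,w_{k+1}]$. Apply Lemma~\ref{lem:product} to $z$, and the operator-norm bound to the other two summands of $v_0$. This gives
\[
 \sn{v_k}\le\rho^k(\bar r+V/2+L_\ell)=\rho^kV.
\]
Summing over $N-1-j\le k<N$ proves the first claim. The second follows from \eqref{eq:fprop}.
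\end{proof}

\section{Privacy}\label{app:privacy}

Assume the hypotheses of Theorem~\ref{thm:dp}. In this appendix, sums over $j$ run over $0\le j<N$, and inside them $k$ stands for $N-1-j$.

\subsection{Transport of the perturbation}

Differentiating \eqref{eq:gd} gives $\partial_z\cM_s=-X_N$ and $\partial_s\cM_s=-\eta\sum_jT_jg(w_k)$. Hence $w_N=\cM_s(z(s))$ is constant along solutions of
\begin{equation}\label{eq:flow}
 \dot z=-\eta\sum_jX_N^{-1}T_j\,g(w_k)=-g(w_N)+\xi,
\end{equation}
where
\[
 e_k:=g(w_k)-g(w_N),\qquad\xi:=-\eta\sum_jX_N^{-1}T_je_k.
\]

\begin{lemma}[Transport map]\label{lem:flow}
For each $z\in\Omega$, equation \eqref{eq:flow} with $z(0)=z$ has a unique solution on $[0,1]$. It stays in $\Omega'$ and satisfies $\|\xi\|\le4\gamma$. The map $\Phi(z):=z(1)$ is a $C^1$-diffeomorphism of $\Omega$ onto its image, with
\[
 \cM_{S'}\circ\Phi=\cM_S,\qquad|\det\nabla\Phi|=\frac{|\det X_N|_{s=0}}{|\det X_N|_{s=1}}.
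\]
\end{lemma}

\begin{proof}
On $[0,1]\times\Omega'$, the matrix $X_N$ is invertible by Lemma~\ref{lem:traj}. The Hessians are Lipschitz, so the vector field in \eqref{eq:flow} is locally Lipschitz there. By Proposition~\ref{prop:inv}, \eqref{eq:gprop} and \eqref{eq:cancel},
\[
 \|\xi\|\le\eta\sum_j4\omega_j\,\frac{2\beta}nD_j\le4\gamma.
\]
Lemma~\ref{lem:scalar}(d) gives $\gamma\le2V/(3n)$. Since $G\le V/n$ and $n\ge8$, the speed is at most $11V/24$. The solution thus stays in the closed ball of that radius about $z$, which is a compact subset of $\Omega'$. It therefore exists on $[0,1]$.

Continuous dependence and backward uniqueness make $\Phi$ continuous and injective. Near each point it is the composition of $\cM_S$ with a $C^1$ local inverse of $\cM_{S'}$. This gives the regularity and the determinant formula.
\end{proof}

\subsection{The Gaussian-ratio bound}

\begin{lemma}\label{lem:gauss}
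Let $\mathcal T(z):=(|\ip{x_n}z|+|\ip{x_n'}z|)/(2\sigma)$. For $z\in\Omega$,
\[
 \frac{\|\Phi(z)\|^2-\|z\|^2}{2\sigma^2}\le\frac G\sigma\mathcal T(z)+\frac{5\bar r\gamma}{\sigma^2}+\frac{(G+4\gamma)^2}{2\sigma^2}.
\]
\end{lemma}

\begin{proof}
At each $s$, the definition of $\xi$ says that $\eta\sum_jT_j(e_k+\xi)=0$. Take the inner product with the initial point $z$. Lemma~\ref{lem:product} gives $\|T_j^\top z-\rho^jz\|\le\rho^j\nu r$, so
\[
 B|\ip z\xi|\le\eta\sum_j\rho^j\bigl(|\ip z{e_k}|+\nu r\|e_k\|+\nu r\|\xi\|\bigr)\le\bar r\,\frac{2\beta}n\,\eta\sum_j\rho^jD_j+4B\nu r\gamma.
\]
Since $\rho^jD_j\le VB\rho^{N-1}$, it follows that $|\ip z\xi|\le5\bar r\gamma$.

The displacement $\Delta=\Phi(z)-z=-g(w_N)+\int_0^1\xi\,ds$ has norm at most $G+4\gamma$. Also $|\ip z{g(w_N)}|\le G\sigma\mathcal T(z)$, because $|\ell'|\le L_\ell$. Substitute these bounds into $\|\Phi(z)\|^2-\|z\|^2=2\ip z\Delta+\|\Delta\|^2$.
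\end{proof}

\subsection{Log-determinant sensitivity}

We first treat the frozen Jacobian by the shared-sample comparison of \citet{wa}.

\begin{lemma}\label{lem:frozen}
Along \eqref{eq:flow}, the values of $\log\det P$ at $s=0$ and $s=1$ differ by at most $\tau_0$.
\end{lemma}

\begin{proof}
Let $p_i(h)=\eta\sum_{l<i}(1-\eta h)^l$ for $h\in[\mu,L]$. Then $-p_N'=\eta\sum_j(1-\eta h)^jp_k$ lies in $[0,Bp_N]$. Moreover, $hp_N(h)=1-(1-\eta h)^N$ is nondecreasing. Thus $0\le-p_N'/p_N\le\min\{B,1/h\}$.

The output $w_N$ is fixed along the flow. At either endpoint, therefore, $P=p_N(H_0+aa^\top)$ with $\|a\|^2\le\beta/n$. The matrix $H_0\succeq\mu I$ comes from the regularizer and the shared samples, and is the same at both endpoints. With $H_t=H_0+taa^\top$, Jacobi's formula and cyclicity of the trace give
\[
 \log\det p_N(H_0)-\log\det p_N(H_1)=\int_0^1a^\top(-p_N'/p_N)(H_t)\,a\,dt.
\]
This is nonnegative and at most $b/n$. It is also at most
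\[
 \int_0^1a^\top H_t^{-1}a\,dt=\log(1+a^\top H_0^{-1}a)\le\log\Bigl(1+\frac\beta{n\mu}\Bigr).
\]
Both endpoint values thus lie in one interval of length $\tau_0$.
\end{proof}

\begin{lemma}\label{lem:det}
On $\Omega$, $\bigl|\log|\det\nabla\Phi|\bigr|\le\tau_0+64(1+b)\theta\Lambda^2/n$.
\end{lemma}

\begin{proof}
Dots denote derivatives along \eqref{eq:flow}. The matrices $K_i:=\nabla^2f_s(w_i)$ are Lipschitz in $s$, and so are $\log|\det X_N|$ and $\log\det P$. It suffices to compare the derivatives of the last two at almost every $s$.

\emph{Motion of the trajectory.} We have $\dot w_0=0$ and $\dot w_{i+1}=A_i\dot w_i-\eta(e_i+\xi)$, with $\|e_i\|\le\frac{2\beta}nVB\rho^i$. Hence, for $k=N-1-j$,
\[
 \|\dot w_k\|\le\frac{2\beta}nVB\,\eta N\rho^{k-1}+4B\gamma\le5B\gamma\rho^{-j-1}.
\]
By \eqref{eq:fprop}, $\|\dot K_k-\nabla g(w_k)\|_*\le M\|\dot w_k\|$. Since $w_N$ is fixed, $\dot K_N=\nabla g(w_N)$. So \eqref{eq:gprop} gives
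\begin{equation}\label{eq:d1}
 \|\dot K_N\|_*\le\frac{2\beta}n,\qquad\|\dot K_k-\dot K_N\|_*\le\frac{2M}nD_j+5MB\gamma\rho^{-j-1}.
\end{equation}

\emph{Comparison with the frozen factors.} We have $X_{i+1}-P_{i+1}=A(X_i-P_i)+(A_i-A)X_i$ and $\|A_i-A\|\le\eta MVB\rho^i$. Unrolling and using Lemma~\ref{lem:scalar}(c),
\begin{equation}\label{eq:d2}
 \|X_k-P_k\|\le\eta N\,MVB^2\rho^{k-1}\le B\theta\Lambda\rho^{-j-1}.
\end{equation}
Next, $X_N^{-1}T_j-P^{-1}A^j=(I+E)^{-1}\bigl[P^{-1}(T_j-A^j)-EP^{-1}A^j\bigr]$. In addition to $\|E\|\le1/2$, \eqref{eq:smooth} gives $\|E\|\le\eta N\theta/B\le\theta\Lambda$. Therefore
\begin{equation}\label{eq:d3}
 \eta\sum_j\|X_N^{-1}T_j-P^{-1}A^j\|\le2\eta\sum_j\Bigl(\frac\theta B+\theta\Lambda\omega_j\Bigr)\le4\theta\Lambda^2.
\end{equation}

\emph{The two derivatives.} Differentiating the recursions for $X_k$ and $P_k$ gives
\[
 \frac d{ds}\log|\det X_N|=-\eta\sum_j\tr(X_N^{-1}T_j\dot K_kX_k),\qquad
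 \frac d{ds}\log\det P=-\eta\sum_j\tr(P^{-1}A^j\dot K_NP_k).
\]
We pass from the first sum to the second by three replacements. Each uses $|\tr(YKY')|\le\|Y\|\|K\|_*\|Y'\|$ and parts (b) and (c) of Lemma~\ref{lem:scalar}.

Note that $MB^2\gamma=2\theta\eta\beta N/n\le2\theta b\Lambda/n$. By \eqref{eq:d1} and \eqref{eq:cancel}, replacing $\dot K_k$ by $\dot K_N$ changes the sum by at most
\[
 4B\eta\sum_j\omega_j\Bigl(\frac{2M}nD_j+5MB\gamma\rho^{-j-1}\Bigr)\le\frac{8\theta\Lambda}n+\frac{20MB^2\gamma\Lambda}\rho\le\frac{48(1+b)\theta\Lambda^2}n.
\]
By \eqref{eq:d2}, replacing $X_k$ by $P_k$ then changes it by at most
\[
 \eta\sum_j4\omega_j\,\frac{2\beta}n\,B\theta\Lambda\rho^{-j-1}\le\frac{8(1+b)\theta\Lambda^2}n.
\]
By \eqref{eq:d3}, replacing $X_N^{-1}T_j$ by $P^{-1}A^j$ changes it by at most $8b\theta\Lambda^2/n$. Add the three errors, integrate over $s$, and apply Lemmas~\ref{lem:flow} and~\ref{lem:frozen}.
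\end{proof}

\subsection{The differential privacy guarantee}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let $p$ be the density of $Z$. On $\Omega$, define
\[
 \mathcal L(z):=\log\frac{p(z)}{p(\Phi(z))\,|\det\nabla\Phi(z)|}.
\]
Lemmas~\ref{lem:gauss} and~\ref{lem:det} give $\mathcal L\le\epsilon_0+(G/\sigma)\mathcal T$. For a Borel set $O$, let $U=\Omega\cap\cM_S^{-1}(O)$. Then $\Phi(U)\subseteq\cM_{S'}^{-1}(O)$, so a change of variables gives $\Pr[\cM_{S'}(Z)\in O]\ge\int_Ue^{-\mathcal L}p$. With $t=\sigma(\epsilon-\epsilon_0)/G$ and $1-e^{-x}\le x_+$,
\begin{align*}
 \Pr[\cM_S(Z)\in O]-e^\epsilon\Pr[\cM_{S'}(Z)\in O]&\le\Pr(Z\notin\Omega)+\int_U(1-e^{\epsilon-\mathcal L})\,p\\
 &\le\Pr(Z\notin\Omega)+\frac G\sigma\,\mathbb E(\mathcal T(Z)-t)_+.
\end{align*}
The variable $\mathcal T(Z)$ is the average of the absolute values of two centered Gaussians of variance at most one. By convexity, $\mathbb E(\mathcal T(Z)-t)_+\le\mathbb E(|W|-t)_+=2\mathcal Q_1(t)$. The seminorm is $1$-Lipschitz and $\mathbb E\sn Z^2\le3\sigma^2$, so Theorem~\ref{thm:conc} gives $\Pr(Z\notin\Omega)\le e^{-u^2/2}$. None of these bounds depends on the pair $S,S'$.
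\end{proof}

\section{Failure of privacy}\label{app:lower}

For $m=1,2,3$, let $\Pi_m=I-\nn_m\nn_m^\top$ be the orthogonal projection of $\R^2$ onto the line at angle $m\pi/3$, where $\nn_m$ is a unit normal. The product $\Pi:=\Pi_3\Pi_2\Pi_1$ has rank one and trace $\cos^2(\pi/3)\cos(2\pi/3)=-1/8$. Hence
\begin{equation}\label{eq:neg}
 \det\bigl(\lambda I+(1-\lambda)\Pi\bigr)=\frac{\lambda(9\lambda-1)}8<-\frac1{500}\qquad\text{for }\frac1{20}\le\lambda\le\frac1{16}.
\end{equation}

\subsection{A curvature schedule with a singular Jacobian}

\begin{lemma}\label{lem:schedule}
Let $b\ge C_\star$ and $c_0:=10^{-5}$. There are an integer $k_0\ge1$ with $\rho^{N-k_0}\ge1/2$, and numbers $h_{m,k}\ge0$ for $m=1,2,3$ that vanish unless $k_0<k<N-1$, such that
\[
 h_{m,k}\le\frac{12}{c_0B},\qquad|h_{m,k+1}-h_{m,k}|\le\frac{12\eta}{c_0^2B^2},\qquad\eta\sum_kh_{m,k}\le12\rho,
\]
and the $2\times2$ recursion
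\[
 Y_0=0,\qquad Y_{k+1}=\Bigl(\rho I-\eta\sum_mh_{m,k}\nn_m\nn_m^\top\Bigr)Y_k+\eta I
\]
has $\det Y_N=0$.
\end{lemma}

\begin{proof}
Since $\eta\beta\le1$, we have $B/\eta\ge C_\star$. Let $p=\lceil c_0B/\eta\rceil$, so that $p\ge12$ and $c_0B\le\eta p\le2c_0B$. Let $q\ge1$ be the least integer with $B_q\ge B/20$. Then $\lambda:=B_q/B$ lies in $[1/20,1/16]$, and $B_{q+6p}\le B_q+6\eta p\le B/2$. Consequently $k_0:=N-q-6p\ge1$ and $\rho^{N-k_0}=1-\mu B_{q+6p}\ge1/2$.

Start with the three tents
\[
 h_{m,k}=\frac{12\rho}{\eta p^2}\bigl(p-|k-k_0-(2m-1)p|\bigr)_+.
\]
They satisfy the stated bounds, with $\eta\sum_kh_{m,k}=12\rho$, and occupy three consecutive blocks of $2p$ steps. The product of the step matrices over block $m$ is $\rho^{2p}(\Pi_m+c\,\nn_m\nn_m^\top)$ with $0\le c\le e^{-12}<c_0$. The terms $\eta I$ added during the blocks contribute at most $6\eta p$ in norm. Since $Y_{k_0}=B_{k_0}I$ and $\rho^{q+6p}B_{k_0}=B-B_{q+6p}$,
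\[
 \bigl\|Y_N-B_qI-(B-B_q)\Pi\bigr\|\le3c_0B+12\eta p\le27c_0B.
\]
Perturbing a $2\times2$ matrix of norm at most one by $x\le1$ in norm changes its determinant by at most $3x$. As $81c_0<1/500$, \eqref{eq:neg} gives $\det Y_N<0$.

Now multiply all $h_{m,k}$ by a common factor in $[0,1]$, which preserves the bounds. At factor zero, $Y_N=BI$. By continuity, some factor gives $\det Y_N=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{The clock.} Take the schedule of Lemma~\ref{lem:schedule}, and let $a=1/12$. Define $t_0=0$ and $t_{k+1}=t_k+l_k$, where
\begin{equation}\label{eq:clock}
 l_0=\frac{\eta\Gamma}{14},\qquad l_{k+1}=l_k\Bigl(\rho-\eta a^2\sum_m(h_{m,k}+h_{m,k+1})\Bigr).
\end{equation}
The subtracted terms sum over $k$ to at most $72a^2\rho=\rho/2$. Hence $\rho^kl_0/2\le l_k\le\rho^kl_0$. In particular,
\begin{equation}\label{eq:plateau}
 al_k/3\ge B\sigma_0\qquad(k<N).
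\end{equation}

\emph{The loss.} Define $\phi_m$ by $\phi_m(0)=\phi_m'(0)=0$ and the following second derivative. On $[at_k,at_{k+1}]$, the function $\phi_m''$ equals $14h_{m,k}$ on the first third, equals $14h_{m,k+1}$ on the last third, and is affine in between. It vanishes outside $[0,at_N]$.

Then $0\le\phi_m''\le168/(c_0B)\le\beta$. By \eqref{eq:plateau}, the Lipschitz constant of $\phi_m''$ is at most
\[
 \frac{168\,\eta}{c_0^2B^2\cdot B\sigma_0}=\frac{168\cdot1008}{c_0^2\,\Gamma B^2\rho^{N-1}}\le M.
\]
Moreover,
\[
 0\le\phi_m'\le\sum_{k\ge k_0}7(h_{m,k}+h_{m,k+1})\,al_k\le\Gamma\rho^{k_0}.
\]
If $\Gamma=L_\ell$, this is at most $L_\ell$. Otherwise \eqref{eq:landau} gives $\Gamma\rho^{k_0}\le2C_\star/(MB^2)\le4C_\star L_\ell/b^2\le L_\ell$.

Let $\phi_0(t)=-L_\ell t$. Let $\phi_4''$ be a nonnegative, nonzero tent supported in the middle third of $[at_{N-2},at_{N-1}]$, with $\phi_4=0$ to the left of it. Choose the tent small enough to meet the three derivative bounds. To its right, $\phi_4$ has a constant slope $c_*>0$. The loss $\ell(t,(m,\lambda)):=\lambda\phi_m(t)$, with labels in $\{0,\dots,4\}\times[0,1]$, is admissible.

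\emph{The datasets.} Write $w=(t,v)\in\R\times\R^2$. We use seven types of sample: the feature $(1,0)$ with $\phi_0$, and the features $(a,\pm\nn_m/\sqrt2)$ with $\phi_m$ for $m=1,2,3$. Include $n'=\lfloor(n-1)/7\rfloor$ copies of each, with label weight $n/(14n')$, which is at most one for $n\ge8$. Pad with zero features to reach $n-1$ samples. Up to a constant, they contribute
\[
 f(t,v)=\frac1{14}\Bigl[-L_\ell t+\sum_{m=1}^3\sum_\pm\phi_m\bigl(at\pm\ip{\nn_m}v/\sqrt2\bigr)\Bigr].
\]
Choose a unit vector $q\in\R^2$ with $q^\top Y_N=0$. The dataset $S_\lambda$ has last feature $x_*=(a,q/\sqrt2)$ and last label $(4,\lambda)$. Any two of these datasets are neighbors.

\emph{The run on $S_0$.} At $z=z_0$, symmetry keeps $v=0$, and the first step moves $t$ by $\eta\Gamma/14$. The average of $\partial_t^2f(\cdot,0)$ over $[t_k,t_{k+1}]$ is $a^2\sum_m(h_{m,k}+h_{m,k+1})$. By \eqref{eq:clock} and induction, $w_k=(t_k,0)$. At this point $\nabla^2f$ is block diagonal, with $v$-block $\sum_mh_{m,k}\nn_m\nn_m^\top$.

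Now let $\|z-z_0\|\le\sigma_0$. Since $\|X_k\|\le B$ everywhere, each iterate moves by at most $B\sigma_0$. By \eqref{eq:plateau}, the Hessians along the trajectory do not change. So $X_N$ is constant on this ball, and is block diagonal with $v$-block $Y_N$. It follows that $\ip{(0,q)}{\cM_{S_0}(z)}=0$ throughout the ball.

\emph{The run on $S_\lambda$.} For the same $z$, \eqref{eq:plateau} shows that the last sample has zero gradient at $w_0,\dots,w_{N-2}$, and contributes $\lambda c_*x_*/n$ to the gradient at $w_{N-1}$. Only the last step changes, so
\[
 \ip{(0,q)}{\cM_{S_\lambda}(z)}=-\frac{\eta c_*}{\sqrt2\,n}\,\lambda\qquad\text{whenever }\|z-z_0\|\le\sigma_0.
\]
These equations define pairwise disjoint planes $O_\lambda$. The law of $\cM_{S_0}(Z)$ gives positive mass to at most countably many of them. Choose $\lambda$ with $\Pr[\cM_{S_0}(Z)\in O_\lambda]=0$. Since $\Pr[\cM_{S_\lambda}(Z)\in O_\lambda]\ge\Pr(\|Z-z_0\|\le\sigma_0)$, the first claim follows. If $\Theta_N\ge C_\star$, then $\Gamma=L_\ell$, and Markov's inequality for $\|Z\|^2$ gives the second.\qed

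\subsection{Proof of Theorem~\ref{thm:logistic}}

All labels will be $+1$. Put $\psi(t)=\log(1+e^{-t})$. For smooth convex $f:\R^4\to\R$, let $X_f$ be given by
\begin{equation}\label{eq:gf}
 \dot w=-w-\nabla f(w),\qquad\dot X_f=I-(I+\nabla^2f(w))X_f,\qquad w(0)=0,\quad X_f(0)=0.
\end{equation}
By continuous dependence for ordinary differential equations, $X_f(T)$ is continuous under locally uniform convergence of $\nabla f$ and $\nabla^2f$.

Let $\mathcal F$ be the cone of finite sums $\sum_ic_i\psi(\ip{x_i}\cdot)$ with $c_i\ge0$ and arbitrary $x_i\in\R^4$, modulo constants. We have $\psi(2t)+\psi(-2t)=2\log(2\cosh t)$. As $h\downarrow0$, we also have $2(\psi(-ht)-\psi(0))/h\to t$ and $h^{-2}\log\cosh(ht)\to t^2/2$, locally uniformly with two derivatives. The closure of $\mathcal F$ therefore contains $\log\cosh\ip x\cdot$, $\ip x\cdot$ and $\ip x\cdot^2$ for every $x$.

\emph{Step 1: some $f\in\mathcal F$ has $\det X_f(T)<0$.} The condition is open, so it suffices to find $f$ in the closure. For $0<t_1<t_2<t_3<T$ and $\alpha,a,c>0$, define on $\R^2\times\R^2$
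\[
 f(p,v)=-p_1-2p_2+\frac{p_2^2}2+\frac{\alpha a}{2c^2}\sum_{m=1}^3\sum_\pm\log\cosh\Bigl(a\bigl(p_2-(1+e^{-t_m})p_1\bigr)\pm c\ip{\nn_m}v\Bigr).
\]
This function is even in $v$. Its trajectory stays in $v=0$, and $X_f$ is block diagonal. We take four limits in order.

First let $c\to\infty$. Then $p(t)\to(1-e^{-t},1-e^{-2t})$, and the $p$-block of $X_f(T)$ tends to a positive diagonal matrix. The $v$-block tends to the solution of
\[
 \dot Y=I-Y-\sum_m\frac{\alpha a}{\cosh^2(a\pi_m(t))}\,\nn_m\nn_m^\top Y,\qquad\pi_m(t)=(1-e^{-t})(e^{-t}-e^{-t_m}),
\]
with $Y(0)=0$. The homogeneous equation is contractive, so $\|Y(t)\|\le t$.

Next let $a\to\infty$. The only zeros of $\pi_m$ are $0$ and $t_m$, and the latter is simple. The $m$-th coefficient tends to zero uniformly away from these points. For small fixed $h$, its integral over $[t_m-h,t_m+h]$ tends to $\alpha_m:=2\alpha/|\pi_m'(t_m)|$. Variation of constants gives
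\[
 Y(t_m+h)=\exp(-\alpha_m\nn_m\nn_m^\top)\,Y(t_m-h)+O(h)+o(1),
\]
and near the origin $\|Y(h)\|\le h$. As $h$ is arbitrary, $Y(T)$ converges to the value obtained from $\dot Y=I-Y$ by applying $\exp(-\alpha_m\nn_m\nn_m^\top)$ at each time $t_m$.

Third, let $\alpha\to\infty$, so that these jumps become $\Pi_m$. Finally let $t_1,t_2,t_3\to t_*$, where $1-e^{t_*-T}=(1-e^{-T})/16$. The limit of $Y(T)$ is $(1-e^{-T})(\frac1{16}I+\frac{15}{16}\Pi)$, whose determinant is negative by \eqref{eq:neg}. Some finite choice of the parameters therefore has $\det X_f(T)<0$.

\emph{Step 2: a singular Jacobian for gradient descent.} Fix $f=\sum_ic_i\psi(\ip{x_i}\cdot)$ from Step 1, and let $R=\max_i\|x_i\|$. For $s\in[0,1]$, consider
\[
 F(w)=\sum_i\lambda_i\,\psi(\ip{x_i/R}w)+\frac\mu2\|w\|^2,\qquad\lambda_i:=s\mu R^2c_i.
\]
For large $\kappa$, the coefficient $\mu$ is small and $\sum_i\lambda_i<1$. At $z=0$, the pairs $(w_k/R,\mu X_k)$ are the Euler iterates for \eqref{eq:gf}, with $sf$ in place of $f$ and step $1/\kappa$. By convergence of Euler's method, $\det X_N<0$ at $s=1$ for all large $\kappa$. At $s=0$ we have $X_N=BI$. Fix an intermediate $s$ and a vector $q\ne0$ with $q^\top X_N=0$. Necessarily $N\ge2$.

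\emph{Step 3: a sample that moves the output in the direction $q$.} Let $q_k=T_{N-1-k}^\top q$ for $k<N$, so that $\sum_kq_k=0$ and $q_{N-1}=q$. Add a feature $x$ with weight $\lambda_*$. Since $\psi'(t)=(\tanh(t/2)-1)/2$, the derivative of $\ip q{w_N}$ at $\lambda_*=0$ is
\[
 \mathcal I(x)=-\frac\eta2\sum_{k<N}\ip{q_k}x\tanh\frac{\ip x{w_k}}2.
\]
We claim that $\mathcal I(x)\ne0$ for some $\|x\|\le1$.

First, $\nabla F(0)\ne0$, since a constant trajectory would make $X_N$ positive definite. Each step multiplies the gradient by $I-\eta\bar H$ for an averaged Hessian $\bar H$, and this matrix is invertible because $\sum_i\lambda_i<1$. Thus no gradient vanishes, and $F(w_k)$ is strictly decreasing. For $k<N-1$ this gives $w_{N-1}\ne w_k$. It also gives $w_{N-1}\ne-w_k$, since otherwise convexity would yield $F(0)\le(F(w_k)+F(w_{N-1}))/2<F(0)$.

A generic unit vector $x$ therefore has $\ip qx\ne0$ and $|\ip x{w_{N-1}}|\ne|\ip x{w_k}|$ for all $k<N-1$. Suppose $\mathcal I(hx)=0$ for all small $h$. Every odd Taylor coefficient of $\tanh$ is nonzero, so $\sum_k\ip{q_k}x\,Q(\ip x{w_k})=0$ for every odd polynomial $Q$. The choice $Q(t)=t\prod_{k<N-1}(t^2-\ip x{w_k}^2)$ leaves exactly one nonzero term, which is a contradiction.

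\emph{Step 4: the test.} Fix $x$ with $\|x\|\le1$ and $\mathcal I(x)\ne0$. Let $S$ contain $\lfloor n\lambda_i\rfloor$ copies of $x_i/R$, with all other features zero. Form $S'$ by replacing one zero feature with $x$. The iterate is a smooth function of the weights and of $z$, and $q^\top X_N=0$. Taylor's theorem gives a deterministic number $m_n$ such that, for $\|z\|\le1$,
\begin{align*}
 \ip q{\cM_S(z)}&=m_n+O(n^{-2}+\|z\|^2),\\
 \ip q{\cM_{S'}(z)}&=m_n+\mathcal I(x)/n+O(n^{-2}+\|z\|^2).
\end{align*}
If $\sigma=o(n^{-1/2})$, then $n\|Z\|^2\to0$ in probability. Comparing $\ip q{w_N}$ with $m_n+\mathcal I(x)/(2n)$ then identifies the dataset with both error probabilities tending to zero. Hence $\delta_\cM(\epsilon)\to1$.\qed

\section{The iteration threshold}\label{app:cor}

Throughout this appendix, $x:=\eta\mu N$.

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
The second part is immediate from Theorem~\ref{thm:lower}. For the first, take $u=\sqrt{2\log(2/\delta)}\ge1$ and $\lambda=G/\sigma=\sqrt2\,\epsilon/(Cu)$. For large $n$ we have $\bar r\le L_\ell$. Then $V\le4L_\ell$, condition \eqref{eq:cond} holds, and $\gamma\le4G\eta\beta N\rho^{N-1}$.

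Lemma~\ref{lem:scalar} gives $\eta\beta N\le b(1+x)$, $\nu^2\le(1+b)(1+x)$ and $(1+b)\rho^{(N-1)/2}\le4/3$. Since $\rho^{N-1}\le e^{1-x}$,
\[
 (1+\nu)\gamma\le8G(1+b)^{3/2}(1+x)^{3/2}\rho^{N-1}\le8G\,(4/3)^{3/2}(1+x)^{3/2}e^{(1-x)/4}.
\]
This is at most a universal multiple of $G$. Hence $\epsilon_0\le C'(\lambda^2+\lambda u)+O(1/n)$ with $C'$ universal. If $C$ is a large enough universal constant and $n$ is large, then $\lambda\le1$ and $\epsilon-\epsilon_0\ge\lambda u$. Finally $\mathcal Q_1(u)\le e^{-u^2/2}/\sqrt{2\pi}$, so the right side of \eqref{eq:profile} is at most $\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We have $\Theta_N\le\eta\beta N$ and $\Theta_N\le\rho^{N-1-N_\star}$. If $N\ge N_\star+6/(\eta\mu)$, the latter is at most $e^{-5}<1/64$. This proves the first claim.

For the second, Lemma~\ref{lem:scalar}(a) gives $B\ge\frac12\min\{1/\mu,\eta N\}$, so $b\ge C_\star$. If $x\ge1$, the second entry of $\Theta_N$ is at least $\rho^{N-N_\star}/4\ge e^{39}/4\ge C_\star$. If $x<1$, then $\rho^{N-1}\ge(1-1/N)^{N-1}\ge1/e$. By \eqref{eq:landau}, that entry is then at least $b^2/(2e)\ge C_\star$.
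\end{proof}

\begin{proof}[Proof that \eqref{eq:old} implies \eqref{eq:cond} for $n\ge100$]
The first entry of \eqref{eq:old} gives $x\ge2\log n$. The second gives $M\bar Re^{-x/2}/(\mu\rho)\le e/(8\kappa)$. We also have $V\le4(1+\nu)\mu\bar R$, and $\nu^2\le\kappa x$ because $\rho\ge\beta/L$. Therefore
\[
 \theta\le\frac{4(1+\nu)M\bar R}{\mu\rho}\,e^{-x}\le\frac e2(1+\sqrt x)\,e^{-x/2}\le\frac{e\,(1+\sqrt{2\log n})}{2n}\le\frac1{16}.\qedhere
\]
\end{proof}

\section{External results}

Apart from textbook facts about matrices, differential equations and changes of variables, the proofs use one external result.

\begin{theorem}[Gaussian concentration; {\citealp[Theorem~5.6]{blm}}]\label{thm:conc}
If $Z\sim\mathcal N(0,\sigma^2I_d)$ and $h:\R^d\to\R$ is $1$-Lipschitz, then $\Pr(h(Z)\ge\mathbb Eh(Z)+\sigma u)\le e^{-u^2/2}$ for all $u\ge0$.
\end{theorem}

\end{document}
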